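\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{parskip}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{Robustness, Cotype and Generalization\\ for Non-Euclidean Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many examples are needed to learn a distance $\|L(x-x')\|$, where $L$ is an unconstrained $k\times d$ matrix and the norm need not be Euclidean. We introduce a notion of robustness for norms that gives generalization bounds with no assumption on $L$ or on the data. We prove that it is preserved when metrics are pooled by any symmetric norm, and that a weak form of it is necessary for learning sums of squared metrics. This determines the sample complexity for every norm built by nesting a bounded number of symmetric norms: for $k\le d$, excess margin risk $\epsilon$ takes $d\,C_2^2/\epsilon^2$ examples up to logarithmic factors, where $C_2$ is the cotype 2 constant of the norm. The lower bound holds for all norms, while the upper bound can fail without symmetry. The results cover $\ell_p$ norms, mixed norms and combinations of multiple learned metrics, including norms that admit no small sketch.
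\end{abstract}

\section{Introduction}

A metric learning algorithm uses labeled examples to fit a distance under which members of the same class are close and other pairs are far apart (see \cite{survey} for an overview). The usual model is $\|L(x-x')\|$ with a learned $k\times d$ matrix $L$. The Euclidean norm gives the Mahalanobis distances. Other norms are also used, for instance in $\ell_p$ embeddings \cite{Alon24} and in distances that pool several learned metrics by a mean or a maximum \cite{Pitis}. All these models have $dk$ parameters, and one would like to know whether they need the same amount of data.

Existing guarantees say little about this question. The analyses based on stability \cite{Jin} and on Rademacher averages \cite{Cao} concern quadratic and bilinear forms. Bellet and Habrard \cite{BH} adapted the algorithmic robustness of Xu and Mannor \cite{XM} to pairs. They obtained bounds for many regularizers, proved a weak form of robustness to be necessary, and left open the treatment of richer models, such as multiple metrics. Their bounds involve a covering number of the input space, which is exponential in $d$. Verma and Branson \cite{VB} obtained a linear dependence on $d$ for Euclidean metrics with bounded $L$ and bounded data. For embeddings of $d$ items, Alon et al.\ \cite{Alon24} showed that without a margin the sample complexity of $\ell_p$ distances is essentially the number of parameters. With a margin they proved a bound nearly linear in $d$, but only for the Euclidean norm.

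In this paper we show that, with a margin, the answer is governed by a classical invariant of the target space $E$, its cotype 2 constant $C_2(E)$. Suppose that $E$ is built by nesting a bounded number of symmetric norms and that $k\le d$. Then, up to logarithmic factors,
$$\frac{d\,C_2(E)^2}{\epsilon^2}$$
examples are necessary and sufficient to reach excess risk $\epsilon$ (Theorem~\ref{th:main}). We also give an explicit formula that covers $k>d$ at fixed accuracy. For example, averaging $m$ learned Mahalanobis distances costs about $d$ examples, taking their maximum costs about $dm$, and averaging the $j$ largest costs about $dm/j$. The upper bounds are uniform over all matrices and all distributions, so they hold for any algorithm, with any regularizer or none. They rest on a notion of \emph{robustness of a norm}, and the main step is a theorem showing how this property passes from a collection of norms to any symmetric combination of them.

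Section~\ref{prelim} fixes the notation. Section~\ref{robustsec} defines robustness and proves the generalization and composition theorems. Section~\ref{nessec} gives a lower bound for arbitrary norms and the necessity of weak robustness. Section~\ref{exsec} derives the sample complexity of nested symmetric norms and works out examples. Section~\ref{disc} compares the results with earlier work, and Section~\ref{conclu} concludes.

\section{Preliminaries}
\label{prelim}

\subsection{Notations}

Let $\mathcal{Z}=\R^d\times Y$, where the label set $Y$ has at least two elements. The sample $z_1,\dots,z_n$ is drawn IID from an arbitrary distribution $\mu$ on $\mathcal{Z}$. Let $E$ be a finite-dimensional normed space with norm $\|\cdot\|$. To a linear map $L:\R^d\to E$ and a pair $z=(x,y)$, $z'=(x',y')$ we attach a loss
$$l(L,z,z')=g_{y,y'}\bigl(\|L(x-x')\|\bigr),$$
where each $g_{y,y'}:[0,\infty)\to[0,1]$ is $U$-Lipschitz and constant on $[2,\infty)$. The value $2$ only fixes the scale of $L$. The true and empirical losses are
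$$\mathcal{L}(L)=\Ex_{z,z'\sim\mu}\,l(L,z,z'),\qquad l_{emp}(L)=\frac1{n^2}\sum_{i,j=1}^n l(L,z_i,z_j).$$

Our reference loss is the \emph{margin loss}. With $\psi(t)=\max(-1,\min(1,2t-2))$, it is given by $g_{y,y'}=(1+\psi)/2$ if $y=y'$ and $g_{y,y'}=(1-\psi)/2$ otherwise. It vanishes on similar pairs at distance at most $1/2$ and on dissimilar pairs at distance at least $3/2$. For this loss we set
$$\mathcal{E}_n(E,d)=\inf_{\hat L}\sup_\mu\Bigl(\Ex\,\mathcal{L}(\hat L)-\inf_L\mathcal{L}(L)\Bigr),$$
where $\hat L$ ranges over all algorithms using $n$ examples. This quantity is nonincreasing in $n$. The \emph{sample complexity} $n_E(d,\epsilon)$ is the least $n$ with $\mathcal{E}_n(E,d)\le\epsilon$.

A class of real functions \emph{$\gamma$-shatters} $u_1,\dots,u_D$ if there are levels $r_i$ such that, for every $\tau\in\{\pm1\}^D$, some $f$ in the class has $\tau_i(f(u_i)-r_i)\ge\gamma$ for all $i$. The letters $c,C$ denote positive universal constants that may change from line to line, and $c_h,C_h$ depend only on $h$. The variables $G_1,G_2,\dots$ are independent standard Gaussians.

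\subsection{Cotype and Symmetric Norms}

The (Gaussian) \emph{cotype 2 constant} $C_2(E)$ is the least number such that
$$\sum_i\|v_i\|^2\le C_2(E)^2\;\Ex\Bigl\|\sum_iG_iv_i\Bigr\|^2$$
for every finite family of vectors $v_i\in E$.

A norm $F$ on $\R^k$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. It is then monotone in the absolute value of each coordinate. We normalize it by $\|e_1\|_F=1$ and write $\phi(m)=\|e_1+\dots+e_m\|_F$. The function $\phi(m)$ is nondecreasing and $\phi(m)/m$ is nonincreasing.

Given normed spaces $E_1,\dots,E_k$, the space $F(E_1,\dots,E_k)$ is their product with the norm
$$\|(v_1,\dots,v_k)\|=\bigl\|(\|v_1\|,\dots,\|v_k\|)\bigr\|_F.$$
We write $F(E)$ when all the $E_a$ equal $E$.

\begin{definition}
A \emph{nested symmetric norm of depth $h$} is a space $E=F_1(F_2(\cdots F_h(\R)))$, where $F_i$ is a symmetric norm on $\R^{k_i}$ with associated function $\phi_i$. Its dimension is $k=\prod_ik_i$. For integers $1\le r_i\le m_i\le k_i$, put
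$$Q=\prod_i\frac{m_i}{r_i},\qquad R=\prod_i\frac{\phi_i(m_i)}{\phi_i(r_i)}.$$
For $B\ge1$, let $\Psi_E(B)$ be the maximum of $BQ/R^2$ over all such choices with $R^2\le B$. For $B<1$, let $\Psi_E(B)=0$.
\end{definition}

The ratio $\Psi_E(B)/B$ is nondecreasing, and $B\le\Psi_E(B)\le kB$ for $B\ge1$. In depth zero, $\Psi_\R(B)=B$ for $B\ge1$. Directly from the definition,
\begin{equation}\label{eq:rec}
\Psi_{F(E)}(B)=\max_{r\le m}\ \frac mr\,\Psi_E\Bigl(B\,\frac{\phi(r)^2}{\phi(m)^2}\Bigr).
\end{equation}

\section{Robustness and Generalization for Arbitrary Norms}
\label{robustsec}

Robustness in \cite{XM,BH} asks for a partition of the examples into cells on which the loss varies little. We partition the linear maps instead. Each column $t_j$ of a map is given a tolerance $\omega_j$. Two maps in one cell must produce the same distances, up to the error that independent noise of size $\omega_j$ in each column would cause on the real line.

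Let $N\ge3$ and let $J$ be a set of at most $N$ indices. A \emph{configuration} is a family $(t_j,\omega_j)_{j\in J}$ with $t_j\in E$, $\|t_j\|\le1$ and $\omega_j\ge1/N$. Its \emph{cost} is $\sum_j\|t_j\|^2/\omega_j^2$. For $\xi\in\R^J$ we write
$$f(\xi)=\Bigl\|\sum_j\xi_jt_j\Bigr\|,\qquad \sigma(\xi)=\Bigl(\sum_j\xi_j^2\omega_j^2\Bigr)^{1/2}.$$
A tilde marks the quantities attached to a second configuration. Throughout, $H$ denotes a \emph{superlinear} function: $H\ge0$, $H(B)/B$ is nondecreasing and $H(1)\ge1$. Thus $xH(B)\le H(xB)$ for $x\ge1$, and $H(B)\ge B$ for $B\ge1$.

\begin{definition}\label{def:robust}
The space $E$ is \emph{$(H,N)$-robust} if the following holds for every $J$ as above, every set $\Xi\subset\R^J$ of at most $N$ vectors and every $B>0$. The configurations of cost at most $B$ can be partitioned into at most $e^{H(B)}$ cells, so that any two configurations in one cell satisfy
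\begin{equation}\label{eq:robust}
|f(\xi)-\tilde f(\xi)|\le\sigma(\xi)+\tilde\sigma(\xi)\qquad\text{for all }\xi\in\Xi.
\end{equation}
It is \emph{weakly $(H,N)$-robust} if, for each fixed $\omega\ge1/N$, this holds for the configurations whose tolerances all equal $\omega$.
\end{definition}

We use four simple remarks.
\begin{enumerate}
\item[(R1)] By homogeneity we may assume $\|\xi\|_2=1$. Then $f(\xi)\le\sqrt N$ and $\sigma(\xi)\ge1/N$.
\item[(R2)] By Cauchy--Schwarz, $f\le\sigma\sqrt B$. Hence one cell suffices when $B\le1$.
\item[(R3)] Each cell has a \emph{center}: a function $f^*$ on $\Xi$ with $|f-f^*|\le\sigma$ for all its members. Indeed, \eqref{eq:robust} says that $\sup(f-\sigma)\le\inf(f+\sigma)$ over the cell.
\item[(R4)] It is enough to prove \eqref{eq:robust} with its right side multiplied by an integer $A$, provided that $N$ and $B$ are replaced by $AN$ and $A^2B$. To see this, divide all tolerances by $A$.
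\end{enumerate}

\subsection{Generalization for robust norms}

Definition~\ref{def:robust} concerns bounded vectors, while we assume no bound on $L$ or on the data. The next lemma bridges this gap by expressing some of the data in terms of the rest.

\begin{lemma}\label{lem:shatter}
Let $E$ be weakly $(H,N)$-robust and $0<\gamma\le1$. If the functions $u\mapsto\min(\|Lu\|,2)$ $\gamma$-shatter $D\le N$ vectors of $\R^d$, then $D\le6H(36d/\gamma^2)$.
\end{lemma}

\begin{proof}
Let $B=36d/\gamma^2$. Since $H(B)\ge B$, we may assume $D\ge B$. Call the vectors $u_1,\dots,u_D$. Choose a uniform set $J$ of $\lfloor D/2\rfloor$ indices and a uniform index $i\notin J$. Let $P$ be the orthogonal projector onto the column space of the matrix with rows $u_j^T$, $j\in J\cup\{i\}$.

The trace of $P$ is at most $d$, so $\Ex P_{ii}\le2d/D$ by symmetry. With probability at least $1/2$ we therefore have $P_{ii}\le4d/D\le1/2$. In that case, the identities $u_i=\sum_jP_{ij}u_j$ and $\sum_jP_{ij}^2=P_{ii}$ give
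\begin{equation}\label{eq:lev}
u_i=\sum_{j\in J}\xi_{ij}u_j\qquad\text{with}\qquad\|\xi_i\|_2^2=\frac{P_{ii}}{1-P_{ii}}\le\frac{8d}D.
\end{equation}
Fix $J$ such that \eqref{eq:lev} holds for a set $I$ of at least $D/4$ indices outside $J$.

Extend each sign pattern on $I$ by $-1$ outside $I$, and take a map $L$ that realizes it. Then $\|Lu_j\|<2$ for $j\in J$. Put $t_j=Lu_j/2$ and $\omega_j=\sqrt{D/B}\ge1$. This configuration has cost at most $B$, and
$$f(\xi_i)=\|Lu_i\|/2,\qquad \sigma(\xi_i)\le\sqrt{8d/B}<\gamma/2.$$
Two patterns that differ at $i$ give values of $f(\xi_i)$ at least $\gamma$ apart, so they lie in different cells. Hence $2^{D/4}\le e^{H(B)}$.
\end{proof}

\begin{theorem}\label{th:gen}
Let $E$ be weakly $(H,n)$-robust. For $0<\alpha\le1$, put
$$\epsilon_n=CU\alpha\left(1+\sqrt{\frac{H(Cd/\alpha^2)\ln^3(2/\alpha)}{n}}\right)+\frac1n.$$
For every $\mu$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all linear maps $L:\R^d\to E$ satisfy
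$$|\mathcal{L}(L)-l_{emp}(L)|\le\epsilon_n+\sqrt{\frac{2\ln(2/\delta)}n}.$$
Moreover, taking $U=1$, we have $\mathcal{E}_n(E,d)\le3\epsilon_n$.
\end{theorem}

\begin{proof}
Averaging only over the pairs $i\ne j$ changes $l_{emp}$ by at most $1/n$. That average is the mean, over all permutations of the sample, of an average over $\lfloor n/2\rfloor$ disjoint and hence independent pairs (as in \cite{CLV,Cao}). Jensen's inequality, symmetrization and contraction \cite{LT} give, for each choice of sign,
$$\Ex\sup_L\pm\bigl(\mathcal{L}(L)-l_{emp}(L)\bigr)\le2U\mathcal{R}+1/n.$$
Here $\mathcal{R}$ is the largest Rademacher average of the functions $\min(\|Lu\|,2)$ on $\lfloor n/2\rfloor$ vectors.

By Lemma~\ref{lem:shatter}, inequality \eqref{eq:MV} of Appendix~\ref{app:tools} and superlinearity, their empirical $L_2$ covering numbers satisfy
$$\ln\mathcal{N}_2(\gamma)\le C\,\frac{\alpha^2}{\gamma^2}\,H(Cd/\alpha^2)\ln(4/\alpha)\qquad(\alpha\le\gamma\le2).$$
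The entropy integral \eqref{eq:Dudley} then gives $2U\mathcal{R}+1/n\le\epsilon_n$. Changing one example moves each supremum by at most $2/n$, so McDiarmid's inequality proves the first claim. For the second, use an algorithm that minimizes $l_{emp}$ to within $1/n$.
\end{proof}

When $H(B)=KB$, the choice $\alpha=1/n$ gives $\epsilon_n\le CU\sqrt{Kd/n}\,\ln^{3/2}n+1/n$.

\subsection{Composition of robust norms}

We build partitions from short random descriptions. The next two lemmas are proved in Appendix~\ref{app:base}.

\begin{lemma}\label{lem:median}
Suppose that each element of a set comes with $P$ intervals of $\R$ (possibly unbounded) and with a random binary string of expected length at most $b$, where $b\ge1$. Suppose that for each $p\le P$ a fixed function of the string, the same for all elements, falls in the $p$-th interval with probability at least $8/9$. Then the set can be partitioned into at most $\exp(Cb\ln(2P))$ cells so that, for every $p$, the $p$-th intervals of any two elements of a cell intersect.
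\end{lemma}

\begin{lemma}\label{lem:line}
For every $N\ge3$, the real line is $(H,N)$-robust with $H(B)=\Psi_\R(CB\ln^2N)$.
\end{lemma}

The following theorem is the main step of the paper. Up to logarithms, robustness obeys the same recursion \eqref{eq:rec} as $\Psi$, whatever the inner spaces are.

\begin{theorem}\label{th:comp}
Let $F$ be a symmetric norm on $\R^k$, and let $E_1,\dots,E_k$ be $(H,Ck^2N)$-robust. Then $F(E_1,\dots,E_k)$ is $(H^*,N)$-robust with
$$H^*(B)=\max_{1\le r\le m\le k}\ \frac mr\,H\Bigl(C\ln^{12}(kN)\,B\,\frac{\phi(r)^2}{\phi(m)^2}\Bigr).$$
For $F=\ell_2^k$, the statement also holds with weak robustness in both the hypothesis and the conclusion.
\end{theorem}

\begin{proof}
Let $\lambda=\ln(ek)$, so that $\sum_{m\le k}1/m\le\lambda$. Fix $B\ge1$ and a set $\Xi$ of unit vectors. Consider a configuration of cost at most $B$. Write $t_j=(t_{1j},\dots,t_{kj})$, and call $(t_{aj})_{j\in J}$ its $a$-th \emph{row}. For $\xi\in\Xi$ put $f_a=\|\sum_j\xi_jt_{aj}\|$, so that $f=\|(f_1,\dots,f_k)\|_F$. For $w\ge0$ let
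$$\Phi(w)=\sum_a(f_a-w)_+,\qquad M(w)=\#\{a:f_a>w\},$$
and let $T_q$ be the sum of the $q$ largest $f_a$.

We first estimate $\Phi$ from a short description, then recover the $T_q$, and finally recover $f$. In Steps 1--4 we fix a number $r=4^\ell\le k$, with $\ell\ge0$ an integer.

\emph{Step 1: sharing the cost among the rows.}
For each $j$, sort the numbers $\|t_{aj}\|$ in nonincreasing order, and let $m_{aj}\in\{1,\dots,k\}$ be the position of row $a$. Monotonicity of $F$ gives $\|t_{aj}\|\le\|t_j\|/\phi(m_{aj})$. Give row $a$ the tolerances
\begin{equation}\label{eq:rowtol}
\omega_{aj}^2=\frac{\omega_j^2}{\phi(r)^2}\max\Bigl(1,\frac r{m_{aj}}\Bigr).
\end{equation}
They satisfy $\omega_{aj}\ge1/(kN)$. For each $j$ the positions $m_{aj}$ form a permutation. So for each $\xi$ there are numbers $b_a\ge0$ with
\begin{equation}\label{eq:rownoise}
\sigma_a^2:=\sum_j\xi_j^2\omega_{aj}^2\le\frac{\sigma^2}{\phi(r)^2}(1+b_a),\qquad\sum_ab_a\le\lambda r.
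\end{equation}
Namely, $b_a=\sigma^{-2}\sum_j\xi_j^2\omega_j^2\,r/m_{aj}$.

Define the nonincreasing function $\beta$ by $\beta(m)=r/m$ for $m\le r$ and $\beta(m)=\phi(r)^2/\phi(m)^2$ for $m\ge r$. Since $\phi(r)/\phi(m)\le r/m$ for $m\le r$, we have
\begin{equation}\label{eq:entry}
\frac{\|t_{aj}\|^2}{\omega_{aj}^2}\le\beta(m_{aj})\,\frac{\|t_j\|^2}{\omega_j^2}.
\end{equation}
For each $m$, let $m'$ maximize $p\,\beta(p)$ over the integers $p\in[r,\max(m,r)]$. By \eqref{eq:entry}, any $m$ rows have total cost at most
$$B\sum_{p\le m}\beta(p)\le\lambda B\,m'\beta(m').$$
Sort the rows by nonincreasing cost, and let $m_a$ be the position of row $a$. The row in position $m$ then has cost at most $\lambda B\beta(m')\,m'/m$.

\emph{Step 2: approximating each row at several levels.}
Let $i_a$ be the least integer $i\ge0$ with $4^i\ge r/m_a$. Then $i_a\le\ell$. For $i_a\le i\le\ell$, multiply the tolerances of row $a$ by $2^i$. With $m=m_a$, its cost becomes at most
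$$B_{m,i}=\frac{m'}{4^im}\,\lambda B\beta(m').$$
This number is determined by $m$ and $i$. The choice of $i_a$ ensures $m'/(4^im)\le1$. Put $p_i=4^i/r$. Superlinearity gives
\begin{equation}\label{eq:levelcost}
p_i\,H(B_{m,i})\le\frac{\hat H}m,\qquad\text{where}\quad\hat H=\max_{r\le p\le k}\frac pr\,H\Bigl(\lambda B\frac{\phi(r)^2}{\phi(p)^2}\Bigr)\ge1.
\end{equation}

If $B_{m,i}<1$, set $f_{a,i}=0$. Otherwise, let $f_{a,i}$ be the center of the cell containing this row, in a fixed partition for $E_a$ with cost bound $B_{m,i}$. By (R2) and (R3), in both cases
\begin{equation}\label{eq:levelerr}
|f_{a,i}-f_a|\le2^i\sigma_a\quad\text{on }\Xi.
\end{equation}

Draw independent Bernoulli variables $Z_{ai}$ of mean $p_i$, for $i_a\le i\le\ell$. Whenever $Z_{ai}=1$ and $B_{m_a,i}\ge1$, record $a$, $i$, $m_a$ and the cells that determine $f_{a,i}$ and (if $i<\ell$) $f_{a,i+1}$. Such a record takes at most $C\lambda H(B_{m_a,i})$ bits. There are at most $\lambda$ levels, so by \eqref{eq:levelcost} the list of records has expected length at most $C\lambda^3\hat H$.

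\emph{Step 3: estimating $\Phi$.}
Given $\xi\in\Xi$, $w\ge0$ and $s>0$, put $\theta=\sqrt2\,s/\phi(r)$. Let $\chi_{a,i}=(f_{a,i}-2^i\theta-w)_+$ for $i_a\le i\le\ell$, let $\chi_{a,\ell+1}=0$, and define
$$\hat\Phi=\sum_a\sum_{i=i_a}^{\ell}\frac{Z_{ai}}{p_i}\,(\chi_{a,i}-\chi_{a,i+1}).$$
The terms that are not recorded vanish. So $\hat\Phi$ is a function of $(\xi,w,s)$ and the list of records. Its mean is $\sum_a\chi_{a,i_a}$.

Assume $s\ge\sigma(\xi)$ and write $M=M(w)$. Let $I$ be the set of rows with $f_a>w$ or $b_a>1$. By \eqref{eq:rownoise}, $|I|\le M+\lambda r$. A row outside $I$ has $\sigma_a\le\theta$ and $f_a\le w$, so by \eqref{eq:levelerr} all its $\chi_{a,i}$ are zero. Thus it contributes to neither $\Phi(w)$ nor $\hat\Phi$. For a row in $I$, put $\delta_a=\sigma_a+\theta$. Then
$$|\chi_{a,i}-(f_a-w)_+|\le2^i\delta_a,\qquad\sum_{a\in I}\delta_a^2\le\theta^2\sum_{a\in I}(3+b_a)\le4\lambda\theta^2(M+r).$$
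Since $p_\ell=1$, only the levels $i<\ell$ contribute to the variance, and
$$\operatorname{Var}\hat\Phi\le\sum_{a\in I}\sum_{i<\ell}\frac{(3\cdot2^i\delta_a)^2}{p_i}\le36\lambda^2\theta^2\,r(M+r).$$
Also $\sum_{a\in I}4^{i_a}\le\sum_{a\in I}(1+4r/m_a)\le5\lambda(M+r)$. Cauchy--Schwarz bounds the bias:
$$|\Ex\hat\Phi-\Phi(w)|\le\sum_{a\in I}2^{i_a}\delta_a\le\sqrt{20}\,\lambda\theta(M+r).$$
By Chebyshev's inequality, with probability at least $8/9$,
$$|\hat\Phi-\Phi(w)|\le\Delta\,(M(w)+r),\qquad\text{where }\Delta=32\lambda s/\phi(r).$$

Apply Lemma~\ref{lem:median} with one interval for each triple $(\xi,w,s)$ such that $\xi\in\Xi$, $w\le\sqrt N$ is a nonnegative multiple of $1/(k^2N)$, and $s\le2\sqrt N$ has the form $2^p/N$ with $p\ge0$ an integer. If $s<\sigma(\xi)$, use the whole line as the interval. There are at most $(kN)^C$ triples. We obtain a partition into at most $\exp(C\lambda^3\ln(kN)\hat H)$ cells. Two configurations in one cell satisfy
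\begin{equation}\label{eq:phi}
|\Phi(w)-\tilde\Phi(w)|\le\Delta\,\bigl(M(w)+\tilde M(w)+2r\bigr)
\end{equation}
for all these triples with $s\ge\max(\sigma,\tilde\sigma)$. The inequality is trivial for $w>\sqrt N$.

\emph{Step 4: recovering $T_q$.}
Take two configurations in one cell and a vector $\xi\in\Xi$, and put $\bar\sigma=\max(\sigma,\tilde\sigma)$. If $\bar\sigma\ge\sqrt N$, then \eqref{eq:robust} already holds by (R1). Otherwise choose an admissible $s\in[\bar\sigma,2\bar\sigma)$.

Let $q\le k$ be an integer with $r\le q<4r$, and let $w_0$ be the $q$-th largest $\tilde f_a$. Then $\tilde T_q=qw_0+\tilde\Phi(w_0)$, and $\tilde M(w)\le q$ for $w\ge w_0$. Rounding $w$ up to the grid changes $\Phi$ by at most $1/(kN)\le\Delta$ and does not increase $M$. So \eqref{eq:phi} gives
$$\Phi(w)\le W+\Delta M(w)\quad\text{for all real }w\ge w_0,\qquad\text{where }W=\tilde\Phi(w_0)+4q\Delta.$$
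The function $\Phi$ is continuous and piecewise linear with slope $-M$. It follows that $e^{w/\Delta}(\Phi(w)-W)$ is nonincreasing for $w\ge w_0$. Since $\Phi(w_0)-W\le k\Delta$, we get $\Phi(w_1)\le W+\Delta$ at $w_1=w_0+\Delta\ln k$. Therefore
$$T_q\le qw_1+\Phi(w_1)\le\tilde T_q+5\lambda q\Delta.$$
Exchanging the two configurations and using $\phi(q)\le4\phi(r)$, we obtain
\begin{equation}\label{eq:top}
|T_q-\tilde T_q|\le C\lambda^2\bar\sigma\,\frac q{\phi(q)}.
\end{equation}

\emph{Step 5: recovering the norm.}
Take the common refinement of the partitions obtained for the at most $\lambda$ values of $r$. Within a cell, \eqref{eq:top} now holds for every $q\le k$. By duality and rearrangement,
$$f=\max_y\sum_{q=1}^k(y_q-y_{q+1})\,T_q,$$
where $y$ ranges over the vectors in the dual unit ball of $F$ with $y_1\ge\dots\ge y_k\ge y_{k+1}=0$. Such a vector has $qy_q\le y_1+\dots+y_q\le\phi(q)$. The increment of $q/\phi(q)$ at $q$ is at most $1/\phi(q)$, so summation by parts gives
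$$\sum_q(y_q-y_{q+1})\frac q{\phi(q)}\le\sum_q\frac{y_q}{\phi(q)}\le\lambda.$$
Hence $|f-\tilde f|\le A\bar\sigma$ for an integer $A\le C\lambda^3$.

We conclude by (R4). It requires robustness of the $E_a$ at size $kAN\le Ck^2N$, and it bounds the logarithm of the number of cells by
$$C\ln^5(kN)\max_{r\le m}\frac mr\,H\Bigl(C\lambda^7B\frac{\phi(r)^2}{\phi(m)^2}\Bigr).$$
By superlinearity this is at most $H^*(B)$.

Finally, let $F=\ell_2^k$. Then $\phi(r)^2/\phi(m)^2=\beta(m)$ for all $m$, so \eqref{eq:rownoise} and \eqref{eq:entry} remain true if the maximum is omitted from \eqref{eq:rowtol}. If all the $\omega_j$ equal a fixed $\omega$, the tolerances at level $i$ then all equal $2^i\omega/\sqrt r$. Only weak robustness of the $E_a$ is used.
\end{proof}

\section{Necessity of Robustness}
\label{nessec}

We now give two converses that hold for every norm. Both use the following reduction, proved in Appendix~\ref{app:red}. It needs only two classes, and it accounts for the fact that the algorithm sees all pairs.

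\begin{lemma}\label{lem:red}
Let $u_1,\dots,u_D\in\R^d$ and let $\tau$ be uniform on $\{\pm1\}^D$. Suppose that
$$\Ex_\tau\sup_L\frac1D\sum_{i=1}^D\tau_i\,\psi(\|Lu_i\|)\ge\rho>0.$$
Then for all $n\ge D/\rho^2$,
$$\mathcal{E}_n(E,d)\ge c\rho\sqrt{\frac D{n\ln(16/\rho)}}.$$
In particular, there is a universal $\epsilon_0\in(0,1/3)$ such that $\rho\ge3/4$ implies $n_E(d,\epsilon)\ge cD/\epsilon^2$ for all $\epsilon\le\epsilon_0$.
\end{lemma}

The first converse shows that a large cotype constant always makes learning harder.

\begin{theorem}\label{th:lower}
Let $E$ be any normed space of dimension $k$, and let $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(i)] If unit vectors $v_1,\dots,v_D\in E$, not necessarily distinct, satisfy $\Ex\|\sum_iG_iv_i\|^2\le d/500$, then $n_E(d,\epsilon)\ge cD/\epsilon^2$.
\item[(ii)] If $k\le d$, then $n_E(d,\epsilon)\ge c\,d\,C_2(E)^2/\epsilon^2$.
\end{enumerate}
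\end{theorem}

\begin{proof}
By Jensen's inequality, multiplying the terms of a Gaussian sum by numbers in $[0,1]$ does not increase its second moment. In particular, the hypothesis of (i) forces $d\ge500$.

(i) Draw $u_1,\dots,u_D$ independently from the Gaussian law with mean zero and covariance $I_d/d$. Let $L_\tau=3\sum_{j:\tau_j=1}v_ju_j^T$. Given $u_i$, the products $\langle u_j,u_i\rangle$ for $j\ne i$ are independent Gaussians of variance $\|u_i\|_2^2/d$. So the sum of the terms $j\ne i$ in $L_\tau u_i$ has second moment at most $9/500$, and its norm exceeds $1/2$ with probability at most $36/500$. By Chebyshev's inequality, $\|u_i\|_2^2<2/3$ with probability at most $18/d$.

Outside these two events, whose total probability is below $1/8$, we have $\psi(\|L_\tau u_i\|)=\tau_i$. Some choice of the $u_i$ therefore satisfies Lemma~\ref{lem:red} with $\rho=3/4$.

(ii) In dimension $k$, the cotype 2 constant is attained up to a universal factor by $k$ vectors \cite{TJ}. Take $v_1,\dots,v_k$ with $\Ex\|\sum_aG_av_a\|^2=1$ and $\sum_a\|v_a\|^2\ge cC_2(E)^2$. Repeat each $v_a/\|v_a\|$ exactly $\lfloor d\|v_a\|^2/500\rfloor$ times. Then (i) applies with $D\ge c\,d\,C_2(E)^2-d$. Lemma~\ref{lem:red} also applies to the $d$ basis vectors of $\R^d$, with $\rho=1$. The larger of these two bounds gives the claim.
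\end{proof}

The second converse concerns the spaces $\ell_2^m(E)$. Their squared metrics are the sums $\sum_{a\le m}\|L_a(x-x')\|^2$. As $m$ varies, these form the convex cone generated by the squared metrics of $E$, which for $E=\R$ is the Mahalanobis cone. The theorem says that, up to logarithms, this cone can be learned at rate $\sqrt{Kd/n}$ if and only if $E$ is weakly robust with $H(B)=KB$.

\begin{theorem}\label{th:weak}
Let $E$ be any finite-dimensional normed space, and let $K\ge1$ and $n,N\ge3$.
\begin{enumerate}
\item[(i)] If $E$ is weakly $(H,Cm^2n)$-robust with $H(B)=KB$, then for every $d$,
$$\mathcal{E}_n(\ell_2^m(E),d)\le C\sqrt{Kd/n}\,\ln^8(mn).$$
\item[(ii)] Let $d=m=N^2$. If $\mathcal{E}_n(\ell_2^m(E),d)\le\sqrt{Kd/n}$ for some $n\ge CN^6$, then $E$ is weakly $(H,N)$-robust with $H(B)=CKB\ln^4N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from the last statement of Theorem~\ref{th:comp} and from Theorem~\ref{th:gen} with $\alpha=1/n$. For part (ii), we superpose many copies of a shattered set on overlapping sets of coordinates and apply Lemma~\ref{lem:red}. The argument is given in Appendix~\ref{app:weak}.
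\end{proof}

\section{Examples of Robust Norms}
\label{exsec}

For nested symmetric norms, the bounds of the two previous sections meet.

\begin{theorem}\label{th:main}
Let $E$ be a nested symmetric norm of depth $h$ and dimension $k$. For every $N\ge3$, it is $(H,N)$-robust with
$$H(B)=\Psi_E\bigl(C_hB\ln^{12h+2}(kN)\bigr).$$
For all $d$ and all $\epsilon\le\epsilon_0$,
\begin{equation}\label{eq:main}
\frac{c_h}{\epsilon^2}\,\Psi_E\Bigl(\frac{c\,d}{\ln(ek)}\Bigr)\ \le\ n_E(d,\epsilon)\ \le\ \Bigl\lceil\Psi_E\Bigl(\frac{C_h\,d}{\epsilon^2}\ln^{12h+5}\frac{dk}\epsilon\Bigr)\Bigr\rceil.
\end{equation}
If $k\le d$, then
\begin{equation}\label{eq:cotype}
c\,\frac{d\,C_2(E)^2}{\epsilon^2}\ \le\ n_E(d,\epsilon)\ \le\ C_h\,\frac{d\,C_2(E)^2}{\epsilon^2}\,\ln^{12h+6}\frac d\epsilon.
\end{equation}
The upper bounds are attained by approximate empirical risk minimization over all linear maps.
\end{theorem}

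\begin{proof}
Robustness follows by induction on $h$ from Lemma~\ref{lem:line}, Theorem~\ref{th:comp} and \eqref{eq:rec}. The sizes that occur in the induction are at most $C^hk^2N$.

Let $n$ be the right side of \eqref{eq:main}, with its constant called $C_h'$. Since $\Psi_E(B)\le kB$, we have $\ln(kn)\le C_h\ln(dk/\epsilon)+\ln C_h'$. Take $\alpha=c\epsilon$ and $N=n$. For $C_h'$ large enough, superlinearity gives $n\ge H(Cd/\alpha^2)\ln^3(2/\alpha)$. Theorem~\ref{th:gen} then yields $\mathcal{E}_n(E,d)\le\epsilon$.

Next fix any $r_i\le m_i$, with the associated $Q$ and $R$. Among the first $m_i$ coordinates of $F_i$, choose $\lfloor m_i/r_i\rfloor$ disjoint blocks of size $r_i$. The indicator vector of a product of such blocks has norm $\prod_i\phi_i(r_i)$ in $E$. After normalization we obtain between $2^{-h}Q$ and $k$ unit vectors $v_a$ with disjoint supports. By monotonicity,
\begin{equation}\label{eq:blocks}
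\Ex\Bigl\|\sum_aG_av_a\Bigr\|^2\le R^2\,\Ex\max_aG_a^2\le4R^2\ln(ek).
\end{equation}

Let $B=d/(2000\ln(ek))$. If $B<1$, the lower bound in \eqref{eq:main} is zero. Otherwise take the choice that attains $\Psi_E(B)$, and repeat each $v_a$ exactly $\lfloor B/R^2\rfloor$ times. Theorem~\ref{th:lower}(i) applies with $D\ge2^{-h-1}\Psi_E(B)$, which proves \eqref{eq:main}.

Inequality \eqref{eq:blocks} also shows that $Q/R^2\le2^{h+2}\ln(ek)\,C_2(E)^2$ for every choice. The same bound therefore holds for $\Psi_E(B)/B$ for all $B$, and this gives the upper bound in \eqref{eq:cotype}. The lower bound is Theorem~\ref{th:lower}(ii).
\end{proof}

To apply the theorem, one only needs to evaluate each $F_i$ on vectors of zeros and ones. In the first three examples, $\approx$ hides polylogarithmic factors in $d$, $k$ and $1/\epsilon$.

\begin{example}[$\ell_p$ norms]
Here $\phi(m)=m^{1/p}$. For $B\ge1$, this gives $\Psi_E(B)=B$ if $1\le p\le2$. If $2<p<\infty$, then $\Psi_E(B)$ is within a factor $2$ of $\min(B^{p/2},Bk^{1-2/p})$. Hence $n_E\approx d/\epsilon^2$ for $p\le2$. For fixed $p>2$ and fixed $\epsilon$,
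$$n_E\approx\min\bigl(d^{p/2},\,d\,k^{1-2/p}\bigr).$$
\end{example}

\begin{example}[Mixed norms]\label{ex:mixed}
For $E=\ell_{p_1}^{k_1}(\cdots\ell_{p_h}^{k_h}(\R))$ with $h$ fixed and $k\le d$,
$$n_E\approx\frac d{\epsilon^2}\prod_{i=1}^hk_i^{(1-2/p_i)_+}.$$
The order in which the norms are nested does not affect this expression. In particular, $\ell_2^m(\ell_1^m)$ needs only about $d/\epsilon^2$ examples.
\end{example}

\begin{example}[Multiple metrics]
Learn $m$ Mahalanobis distances of arbitrary rank, and pool them with a symmetric norm $F$. This is the space $E=F(\ell_2^d)$, and $\Psi_E=\Psi_{F(\R)}$ by \eqref{eq:rec}. If $F$ sums the $j$ largest of the $m$ distances, then $\phi(i)=\min(i,j)$ and $\Psi_E(B)=Bm/j$ for $B\ge1$. Hence
$$n_E\approx\frac{dm}{j\,\epsilon^2},$$
although the model has about $md^2$ parameters. (For $d\le C\ln(ek)$, the lower bound in \eqref{eq:main} is void and only the upper bound is claimed.)
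\end{example}

Unequal tolerances also let us treat the sparse formulations that motivated \cite{BH}.

\begin{example}[Column sparsity]
Let $\|x\|_\infty\le1$ almost surely, and restrict $L$ by $\sum_j\|Le_j\|\le\Gamma$, where $\Gamma\ge1$. If $E$ is $(H,N)$-robust with $N\ge\max(n,d,C\Gamma\sqrt d/\alpha)$, then the deviation bound of Theorem~\ref{th:gen} holds for these maps with $d$ replaced by $\Gamma^2$. For nested symmetric norms, $d$ then enters only through logarithms.
\end{example}

\begin{proof}
For $\gamma\ge c\alpha$, put $t_j=Le_j/\Gamma$ and $\omega_j^2=\gamma^2(\|t_j\|+1/d)/(9\Gamma^2)$. The cost is at most $9\Gamma^2/\gamma^2$, and $\Gamma\sigma(u)<\gamma$ whenever $\|u\|_\infty\le2$. So a $\gamma$-shattered set of at most $N$ such vectors has size at most $H(9\Gamma^2/\gamma^2)/\ln2$. Use this bound in place of Lemma~\ref{lem:shatter}.
\end{proof}

The last example shows that some structural assumption is needed in Theorem~\ref{th:main}. For general norms, robustness is not determined by cotype.

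\begin{example}[A norm without symmetry]\label{ex:bad}
For infinitely many $k$ there is a norm on $\R^k$ with $C_2(E)\le3$ such that
$$n_E(d,\epsilon)\ge\frac{c\,dk}{\epsilon^2\ln^2k}\qquad\text{for all }d\ge k\text{ and }\epsilon\le\epsilon_0.$$
\end{example}

\begin{proof}
Let $q\ge2$ and $d_0=\lceil C\ln q\rceil$. Choose unit vectors $u_1,\dots,u_q\in\R^{d_0}$, and unit vectors $a_S\in\R^{\lceil Cq\rceil}$ indexed by the sets $S\subseteq\{1,\dots,q\}$. A random choice ensures that distinct vectors of each family have inner product at most $1/3$ in absolute value. On the tensor product, which has dimension $k=d_0\lceil Cq\rceil$, set
$$\|v\|=\max\Bigl(\tfrac12\|v\|_2,\ \tfrac32\max_{S,\ i\in S}|\langle v,a_S\otimes u_i\rangle|\Bigr).$$
This norm lies between $\frac12\|v\|_2$ and $\frac32\|v\|_2$, so $C_2(E)\le3$. The map $u\mapsto a_S\otimes u$ sends $u_i$ to a vector of norm $3/2$ if $i\in S$, and of norm $1/2$ otherwise. Repeat the construction on $\lfloor d/d_0\rfloor$ disjoint blocks of input coordinates. Lemma~\ref{lem:red} then applies with $\rho=1$ and $D=q\lfloor d/d_0\rfloor$.
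\end{proof}

\section{Discussion}
\label{disc}

Compared with \cite{BH}, the bounds above are polynomial rather than exponential in $d$ when $k\le d$. They need neither a compact domain nor a regularizer, and they match a lower bound for all algorithms up to logarithms. We do not claim the linear dependence on $d$ in the Euclidean case as new, since forms of it appear in \cite{VB,Alon24}. The contribution is the dependence on the norm. General vector contraction inequalities \cite{Maurer,FR} use only a Lipschitz constant of the function applied to $Lu$. They cannot separate the Euclidean norm from that of Example~\ref{ex:bad}, although the two sample complexities differ by a factor of almost $k$.

The closest results that we know come from sketching. B\l asiok et al.\ \cite{Blasiok} characterize the space needed to sketch a symmetric norm by a concentration parameter closely related to its cotype 2 constant. Li, Wang and Woodruff \cite{LWW} find the exponent $\max(1,p/2)$ for sketches of subspaces of $\ell_p$. Sketching each column of $L$ is thus a natural route to upper bounds for a single symmetric norm. It cannot give Theorem~\ref{th:main}, because the space needed for $\ell_2(\ell_1)$ grows polynomially with the number of groups \cite{JW}, whereas by Example~\ref{ex:mixed} the sample complexity does not. Our descriptions avoid this obstacle by encoding all the columns jointly.

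Several ingredients of the proofs are borrowed. Lemma~\ref{lem:line} is a form of Maurey's sampling argument \cite{Pisier}, which Zhang \cite{Zhang} used for covering numbers. Inequality \eqref{eq:lev} is the leverage score argument of Cohen et al.\ \cite{Cohen}. The telescoping estimator in Theorem~\ref{th:comp} follows multilevel Monte Carlo \cite{Giles}, and trading sampling rate against precision is familiar from streaming algorithms \cite{IW,AKO}. Symmetric norms are reduced to sums of largest coordinates in \cite{ANNRW}. Example~\ref{ex:bad} adapts a construction of Feldman \cite{Feldman}.

The analysis has limits. The logarithmic factors are large and their exponent grows with the depth, so the bounds identify rates and are not numerically useful. The loss must be bounded and Lipschitz, and our lower bounds are for a fixed margin. When $k>d$, the two sides of \eqref{eq:main} agree at fixed $\epsilon$ up to logarithms inside $\Psi_E$, but their dependence on $\epsilon$ can differ. We also make no claim that the empirical loss can be minimized efficiently.

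\section{Conclusion}
\label{conclu}

We introduced a robustness property of norms that implies generalization for unregularized metric learning and is preserved by symmetric pooling. Its weak form characterizes learnability of the associated convex cone at a rate linear in the dimension. For nested symmetric norms with $k\le d$, it shows that each input dimension costs about $C_2(E)^2$ examples rather than $k$.

Two questions seem most natural. One is whether the logarithmic loss at each level of nesting can be removed, which would extend the theory to deep norm architectures such as those of \cite{Pitis}. The other is to determine the robustness of norms with different symmetries, such as Schatten norms and transportation norms.

\appendix

\section{Proofs of Lemmas~\ref{lem:median} and~\ref{lem:line}}
\label{app:base}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
For a given element, draw $T=\lceil C\ln(2P)\rceil$ independent strings. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the median of the $T$ decoded values lies in the $p$-th interval for every $p$. By Markov's inequality, the total length is at most $3Tb$ with probability at least $2/3$. Fix an outcome with both properties, and group the elements by their outcome. There are at most $e^{CTb}$ groups. The medians of a group lie in the intervals of all its members.
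\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
By (R2) we may assume $B\ge1$, and by (R1) that each $\xi\in\Xi$ is a unit vector. Round $t_j$ toward zero to a multiple $\bar t_j$ of $N^{-2}$. This changes $\sum_j\xi_jt_j$ by at most $N^{-3/2}\le\sigma(\xi)$. Let $p_j$ be the least positive multiple of $1/N$ that is at least $\min(1,t_j^2/\omega_j^2)$. Then $\sum_jp_j\le B+1$.

Record $(j,\bar t_j,p_j)$ with probability $p_j$, independently for each $j$. The expected length of the list is at most $CB\ln N$. The sum of $\xi_j\bar t_j/p_j$ over the recorded indices has mean $\sum_j\xi_j\bar t_j$ and variance at most $\sigma(\xi)^2$. With probability at least $8/9$, its absolute value is therefore within $4\sigma(\xi)$ of $f(\xi)$. Apply Lemma~\ref{lem:median}, and then (R4) with $A=4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:red}}
\label{app:red}

\begin{proof}
Let $\rho^*\ge\rho$ be the expectation in the hypothesis. Put $a=10^{-3}/\ln(16/\rho)$ and $\eta=\sqrt{aD/n}$. Then $\eta\le\rho\sqrt a\le\rho/8$.

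Define $\mu_\tau$ as follows. With probability $1/2$ the example is $(0,+1)$. Otherwise an index $i$ is drawn uniformly, and the example is $(u_i,y)$ with $y\in\{\pm1\}$ of mean $-\eta\tau_i$. We reveal the index to the algorithm, which can only help it. The margin loss equals $(1+yy'\psi(\|L(x-x')\|))/2$. Expanding over the types of pair gives
\begin{equation}\label{eq:risk}
\Bigl|\mathcal{L}(L)-\frac38+\frac\eta{4D}\sum_i\tau_i\psi(\|Lu_i\|)\Bigr|\le\frac{\eta^2}8.
\end{equation}

Let $\tau$ be uniform. Let $W_i$ be the sum of the labels observed with index $i$, and let $\bar\tau_i$ be the posterior mean of $\tau_i$. Then $\bar\tau_i=-\tanh(W_i\operatorname{artanh}\eta)$, so $|\bar\tau_i|\le2\eta|W_i|$. Given $\tau$, the variable $W_i$ is a sum of independent terms in $\{-1,0,1\}$. Its mean has absolute value $a/(2\eta)\le1/(8\eta)$, and its variance is at most $a/(2\eta^2)$. Bernstein's inequality gives
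$$\Pr(|\bar\tau_i|>1/2)\le2\exp\Bigl(-\frac1{64(a+\eta/6)}\Bigr)\le\frac\rho8.$$
The last step uses $\eta\le\rho\sqrt a$ and $\rho\sqrt{\ln(16/\rho)}\le2$.

Given the sequence of indices, the $\bar\tau_i$ are independent and symmetric. Apply the contraction principle \cite{LT} to the terms with $|\bar\tau_i|\le1/2$, and bound each other term by $1$. For any algorithm $\hat L$ this yields
$$\Ex\frac1D\sum_i\tau_i\psi(\|\hat Lu_i\|)\le\Ex\sup_L\frac1D\sum_i\bar\tau_i\psi(\|Lu_i\|)\le\frac{\rho^*}2+\frac\rho8.$$
By \eqref{eq:risk}, the excess risk averaged over $\tau$ is at least
$$\frac\eta4\Bigl(\frac{\rho^*}2-\frac\rho8\Bigr)-\frac{\eta^2}4\ge\frac{\eta\rho}{16}.$$
This proves the first claim. With $\rho=3/4$ it gives $\mathcal{E}_n\ge c\sqrt{D/n}$ for $n\ge2D$. The second claim follows because $\mathcal{E}_n$ is nonincreasing.
\end{proof}

\section{Proof of necessity in Theorem~\ref{th:weak}}
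\label{app:weak}

\begin{proof}
Fix $J$, a set $\Xi$ of unit vectors, $\omega$ and $B$. Costs never exceed $N^3$, so by (R2) we may assume $1\le B\le N^3$. Let $\mathcal{G}$ be the class of functions $\xi\mapsto\|\sum_j\xi_jt_j\|$ on $\Xi$ with $\sum_j\|t_j\|^2\le1$. They take values in $[0,1]$. Every configuration under consideration has $f\in\omega\sqrt B\,\mathcal{G}$ and $\sigma=\omega$. It is therefore enough to cover $\mathcal{G}$ in the supremum norm at radius $1/\sqrt B$.

Let $\gamma=1/(4\sqrt B)$, and let $q$ be the largest size of a set that $\mathcal{G}$ $\gamma$-shatters. By \eqref{eq:ABCH}, it suffices to prove $q\le CKB\ln^2N$. Assume $q\ge1$. The shattering levels lie in $[\gamma,1]$. Hence there is a shattered set $\xi_1,\dots,\xi_{q'}$ with $q'\ge q/(C\ln N)$ whose levels $r_i$ lie in $[r,2r]$, for some $r\in[\gamma,1]$.

We use $b=\lceil r^2d/12\rceil\le m$ copies of this set. Draw independent uniform injections $\pi_1,\dots,\pi_b$ from $J$ to $\{1,\dots,d\}$, and independent uniform signs $\tau_{ai}$ for $a\le b$ and $i\le q'$. For each $a$, choose a function $f_a\in\mathcal{G}$, with vectors $t_{aj}$, that realizes the pattern $(\tau_{ai})_i$ and depends only on that pattern. Put
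$$u_{ai}=\frac1{r_i}\sum_j\xi_{ij}\,e_{\pi_a(j)},\qquad L_a=\sum_jt_{aj}\,e_{\pi_a(j)}^T,\qquad L=(L_1,\dots,L_b,0,\dots,0).$$
Then
$$\|Lu_{ai}\|^2=\frac{f_a(\xi_i)^2}{r_i^2}+V_{ai},\qquad\text{where }V_{ai}=\sum_{a'\ne a}\|L_{a'}u_{ai}\|^2$$
is independent of the signs of copy $a$.

The triangle inequality bounds $r_i\|L_{a'}u_{ai}\|$ by the sum of $|\xi_{ij}|\,\|t_{a'j'}\|$ over the coincidences $\pi_a(j)=\pi_{a'}(j')$. A given coincidence has probability $1/d$, and two distinct ones occur together with probability at most $1/(d(d-1))$. Since $d=N^2$,
$$\Ex V_{ai}\le\frac{b-1}{r^2}\Bigl(\frac1d+\frac{N^2}{d(d-1)}\Bigr)\le\frac{3(b-1)}{r^2d}\le\frac14.$$
So $V_{ai}\le1/2$ with probability at least $1/2$.

As $\psi$ is nondecreasing, the quantity $\tau_{ai}\bigl(\psi(\|Lu_{ai}\|)-\psi(\sqrt{1+V_{ai}})\bigr)$ is always nonnegative. When $\tau_{ai}=1$ and $V_{ai}\le1/2$, it is at least
$$\psi\Bigl(\sqrt{1+V_{ai}+\gamma/(2r)}\Bigr)-\psi\bigl(\sqrt{1+V_{ai}}\bigr)\ge\frac\gamma{3r}.$$
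By independence, $\Ex\,\tau_{ai}\psi(\sqrt{1+V_{ai}})=0$. Hence $\Ex\,\tau_{ai}\psi(\|Lu_{ai}\|)\ge\gamma/(12r)$.

For some fixed choice of the injections, Lemma~\ref{lem:red} thus applies to $\ell_2^m(E)$ with $D=bq'\le N^3$ and $\rho=\gamma/(12r)\ge cN^{-3/2}$. Its condition on $n$ holds because $n\ge CN^6$. Comparing its conclusion with the hypothesis gives
$$Kd\ge\frac{c\rho^2D}{\ln N}\ge\frac{c\gamma^2dq'}{\ln N}.$$
Therefore $q'\le CKB\ln N$, and $q\le CKB\ln^2N$.
\end{proof}

\section{Covering number inequalities}
\label{app:tools}

Let $\mathcal{G}$ be a class of functions from a set of $N\ge1$ points to $[0,2]$. Let $D(\gamma)$ be the largest size of a set that it $\gamma$-shatters. Let $\mathcal{N}_2(\gamma)$ and $\mathcal{N}_\infty(\gamma)$ be its covering numbers in the empirical $L_2$ norm and in the supremum norm. For $0<\gamma\le2$, Mendelson and Vershynin \cite{MV} proved
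\begin{equation}\label{eq:MV}
\ln\mathcal{N}_2(\gamma)\le C\,D(c\gamma)\ln(4/\gamma),
\end{equation}
and Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH} proved
\begin{equation}\label{eq:ABCH}
\ln\mathcal{N}_\infty(\gamma)\le C\,\bigl(1+D(\gamma/4)\bigr)\ln^2(4N/\gamma).
\end{equation}
Dudley's entropy integral, in the form given in \cite{SST}, bounds the Rademacher average of the class. For $0<\alpha\le2$,
\begin{equation}\label{eq:Dudley}
\Ex_\tau\sup_{f\in\mathcal{G}}\frac1N\sum_{i=1}^N\tau_if(u_i)\le4\alpha+\frac C{\sqrt N}\int_\alpha^2\sqrt{\ln\mathcal{N}_2(\gamma)}\,d\gamma.
\end{equation}

\begin{thebibliography}{99}

\bibitem{survey} A. Bellet, A. Habrard and M. Sebban. A survey on metric learning for feature vectors and structured data. arXiv:1306.6709, 2013.

\bibitem{Alon24} N. Alon, D. Avdiukhin, D. Elboim, O. Fischer and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. In \emph{ICLR}, 2024. arXiv:2312.00379.

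\bibitem{Pitis} S. Pitis, H. Chan, K. Jamali and J. Ba. An inductive bias for distances: neural nets that respect the triangle inequality. In \emph{ICLR}, 2020.

\bibitem{Jin} R. Jin, S. Wang and Y. Zhou. Regularized distance metric learning: theory and algorithm. In \emph{NIPS}, 2009.

\bibitem{Cao} Q. Cao, Z.-C. Guo and Y. Ying. Generalization bounds for metric and similarity learning. \emph{Machine Learning}, 102, 2016. arXiv:1207.5437.

\bibitem{BH} A. Bellet and A. Habrard. Robustness and generalization for metric learning. \emph{Neurocomputing}, 151, 2015. arXiv:1209.1086.

\bibitem{XM} H. Xu and S. Mannor. Robustness and generalization. \emph{Machine Learning}, 86, 2012.

\bibitem{VB} N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In \emph{NIPS}, 2015. arXiv:1505.02729.

\bibitem{CLV} S. Cl\'emen\c{c}on, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. \emph{Annals of Statistics}, 36, 2008.

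\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{TJ} N. Tomczak-Jaegermann. Computing 2-summing norm with few vectors. \emph{Arkiv f\"or Matematik}, 17, 1979.

\bibitem{Maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.

\bibitem{FR} D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

\bibitem{Blasiok} J. B\l asiok, V. Braverman, S. R. Chestnut, R. Krauthgamer and L. F. Yang. Streaming symmetric norms via measure concentration. In \emph{STOC}, 2017.

\bibitem{LWW} Y. Li, R. Wang and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. In \emph{SODA}, 2020.

\bibitem{JW} T. S. Jayram and D. P. Woodruff. The data stream space complexity of cascaded norms. In \emph{FOCS}, 2009.

\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

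\bibitem{Zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{Journal of Machine Learning Research}, 2, 2002.

\bibitem{Cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{Giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.

\bibitem{IW} P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In \emph{STOC}, 2005.

\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.

\bibitem{ANNRW} A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn and E. Waingarten. Approximate near neighbors for general symmetric norms. In \emph{STOC}, 2017.

\bibitem{Feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In \emph{NIPS}, 2016.

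\bibitem{MV} S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. \emph{Inventiones Mathematicae}, 152, 2003.

\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{Journal of the ACM}, 44, 1997.

\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.

\end{thebibliography}

\end{document}
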